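\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{mathptmx}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Cb}{\mathbb{C}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\I}{\mathrm{i}}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{Phase Transition of a Functional Learning Method for Conditional Stochastic Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a method of conditional stochastic optimization that updates the decision and a parametric model of the inner conditional expectation from a single stream of observations. The relative speed of the two updates is set by a gain $\gamma$. For large gains, the sum of the squared gradient norm and the mean square error of the model is known to be $\mathcal{O}(1/\sqrt N)$ after $N$ observations. We ask how the method breaks down when the gain is lowered. We identify the exact critical gain $\gamma_*$, which is one half of the known sufficient value, and determine the worst-case error up to constant factors, uniformly in $\delta=\gamma/\gamma_*-1\in[-1/2,1]$. It is of order
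\[
\max(-\delta,0)+\frac{1}{N^{1/4}+\max(\delta,0)\sqrt N}.
\]
At the critical gain the method still converges: the model error slows down to $N^{-1/4}$, while the squared gradient norm keeps the rate $N^{-1/2}$. Below it, the method may increase a convex objective at every iteration. The bounds hold in expectation for linear models, and for a truncated error in the case of general smooth models. The truncation is necessary, because the expected error of a nonlinear model may grow exponentially in $\sqrt N$.
\end{abstract}

\section{Introduction}

The subject of this article is the problem
\begin{equation}\label{eq:CO}
\min_{\beta\in\Rb^{n_\beta}} G(\beta)\triangleq\Eb\big\{g(F(X,\beta))\big\},\qquad
F(X,\beta)\triangleq\Eb[f(X,Y,\beta)\mid X],
\end{equation}
in which $f$ takes values in $\Rb^{n_f}$ and $g:\Rb^{n_f}\to\Rb$ is nonlinear. Instrumental variable regression and the minimization of the Bellman error are of this form.

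Much of the literature, for example Ref.~\cite{hu2020}, assumes that $Y$ can be sampled repeatedly for a given context $X$. Ref.~\cite{RY} proposed a method that needs only independent copies of the pair $(X,Y)$. It maintains a model $\varPsi(X,\theta)$ of $F(X,\beta)$, with the error
\begin{equation}\label{eq:Q}
Q(\beta,\theta)\triangleq\tfrac12\,\Eb\big[\|\varPsi(X,\theta)-F(X,\beta)\|^2\big].
\end{equation}
After each observation, $\beta$ is updated with a stepsize $\tau$, as if the model were exact, and $\theta$ makes a stochastic gradient step for $Q$ with the stepsize $\gamma\tau$. We call $\gamma$ the \emph{gain}.

Ref.~\cite{SR} established the rate $\mathcal{O}(1/\sqrt N)$ for a weighted sum of $Q$ and $\|\nabla G\|^2$, provided that
\begin{equation}\label{eq:old}
\gamma>4M\overline L_f^2L_{\nabla g}.
\end{equation}
Here $M$ is the {\L}ojasiewicz constant of the model, and $\overline L_f$ and $L_{\nabla g}$ are Lipschitz constants of $f$ and $\nabla g$. The result holds in expectation for models linear in $\theta$, and in probability otherwise. The constant $M$ depends on the distribution of the context and is rarely known. It is therefore natural to ask at which gain the guarantee is lost, and how the error behaves on the way through that value.

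For a constant context, \eqref{eq:CO} is a composition problem. Ref.~\cite{WFL} analyzes a method of the same type with two time scales, Ref.~\cite{GRW} develops a single time-scale method, and Ref.~\cite{CSY} shows that plain alternating updates attain the rate $\mathcal{O}(1/\sqrt N)$ with a sufficiently large ratio of the stepsizes. These works give sufficient conditions.

Necessary conditions on the stepsize ratio have been studied for gradient descent-ascent. Ref.~\cite{LFDJ} finds the exact ratio at which \emph{local} convergence to a nondegenerate equilibrium is lost. Ref.~\cite{Ha} uses a limit cycle to determine the order of the ratio needed for global convergence in nonconvex games with a Polyak--{\L}ojasiewicz inner problem. We are not aware of a global rate at the critical ratio, or of estimates uniform across it, in either setting.

Our purpose is to provide such estimates under the assumptions of \cite{SR}. Define
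\begin{equation}\label{eq:crit}
\gamma_*\triangleq2M\overline L_f^2L_{\nabla g},\qquad
\delta\triangleq\frac{\gamma}{\gamma_*}-1,\qquad \delta_\pm\triangleq\max(\pm\delta,0).
\end{equation}
Suppose the model is linear, the stepsize is proportional to $1/\sqrt N$, and the method is stopped at a random iteration. We prove that, uniformly in $\delta\in[-1/2,1]$,
\begin{equation}\label{eq:law}
\sup\Eb[Q]\asymp\delta_-+\frac{1}{N^{1/4}+\delta_+\sqrt N},\qquad
\sup\Eb\big[\|\nabla G\|^2\big]\asymp\delta_-^2+\frac1{\sqrt N}.
\end{equation}
The suprema are taken over problems with fixed constants in the assumptions, and $\asymp$ means equality up to constant factors. The range $\delta>1$ is precisely \eqref{eq:old}. Thus the method passes from convergence to failure within a window of gains of width $N^{-1/4}$, and the failure is gradual. The upper bounds extend to all smooth models if $Q$ is truncated, and we show that the truncation cannot be removed.

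The value of $\gamma_*$ comes from a short calculation. The main difficulty is the case $\gamma\le\gamma_*$, in which the decrease of the Lyapunov function no longer dominates the model error. We overcome it with a second test function and by applying the {\L}ojasiewicz condition to the \emph{current} model and a \emph{future} decision.

\section{Assumptions and Basic Properties}

We adopt the assumptions of \cite{SR}. Gradients of vector functions are transposed Jacobians, and matrix norms are spectral.
\begin{enumerate}[label=\textbf{(A\arabic*)}]
\item\label{A1} The gradient of $g$ is bounded by $L_g>0$ and is Lipschitz continuous with a constant $L_{\nabla g}>0$.
\item\label{A2} The gradient of $f(x,y,\cdot)$ is bounded by $L_f(x,y)$ and is Lipschitz continuous with a constant $L_{\nabla f}(x,y)$. The vector $f(X,Y,\beta)$ is square integrable for some $\beta$. With $\overline L_f>0$, and for all $\beta$,
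\begin{gather*}
\Eb\big[L_f(X,Y)^2\big]\le\overline L_f^2,\qquad
\Eb\big[\Eb[L_{\nabla f}(X,Y)\mid X]^2\big]\le\overline L_{\nabla f}^2,\\
\Eb\big[\|f(X,Y,\beta)-F(X,\beta)\|^2\big]\le\sigma_f^2.
\end{gather*}
\item\label{A3} The gradient of $\varPsi(x,\cdot)$ is bounded by $L_\varPsi$ and is Lipschitz continuous with a constant $L_{\nabla\varPsi}(x)$, where $\Eb[L_{\nabla\varPsi}(X)^2]\le\overline L_{\nabla\varPsi}^2$. The vector $\varPsi(X,\theta)$ is square integrable for some $\theta$.
\item\label{A4} For some $M>0$ and all $(\beta,\theta)$, we have $Q(\beta,\theta)\le M\|\nabla_\theta Q(\beta,\theta)\|^2$.
\end{enumerate}
We also assume that $G$ attains its minimum $G^{\min}$. We speak of a \emph{linear architecture} if $\overline L_{\nabla\varPsi}=0$.

Let $\Hc$ be the Hilbert space of square integrable $\Rb^{n_f}$-valued functions of $X$. We regard $F(\beta)=F(\cdot,\beta)$ and $\varPsi(\theta)=\varPsi(\cdot,\theta)$ as elements of $\Hc$, apply $\nabla g$ to such elements pointwise, and use $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ in $\Hc$ as well. For $z=(\beta,\theta)$ we set
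\[
r\triangleq\varPsi(\theta)-F(\beta),\qquad\rho\triangleq\|r\|,\qquad\text{so that}\quad Q(z)=\rho^2/2.
\]

\begin{lemma}\label{l:basic}
Under Assumptions \textup{\ref{A1}--\ref{A3}}, the mappings $F$ and $\varPsi$ into $\Hc$ have Fr\'echet derivatives $J(\beta)$ and $P(\theta)$. These are bounded by $\overline L_f$ and $L_\varPsi$, and are Lipschitz continuous with the constants $\overline L_{\nabla f}$ and $\overline L_{\nabla\varPsi}$, respectively. Moreover,
\[
\nabla G=J^*\nabla g(F),\qquad\nabla_\beta Q=-J^*r,\qquad\nabla_\theta Q=P^*r.
\]
\end{lemma}
\begin{proof}
By dominated convergence, $\nabla_\beta F(X,\beta)=\Eb[\nabla_\beta f(X,Y,\beta)\mid X]$; see \cite[Lem.~2.1]{SR}. This gradient is bounded by $\Eb[L_f\mid X]$ and has the Lipschitz constant $\Eb[L_{\nabla f}\mid X]$. Put $J(\beta)h=\nabla_\beta F(\cdot,\beta)^\top h$ and $P(\theta)h=\nabla_\theta\varPsi(\cdot,\theta)^\top h$. The claims follow by taking the norm of $\Hc$ in the pointwise bounds and Taylor estimates, and by the chain rule.
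\end{proof}

\section{Method}

The method of \cite{RY,SR} starts from a deterministic point $z^0=(\beta^0,\theta^0)$ and uses independent copies $(X^k,Y^k)$ of $(X,Y)$. With a constant stepsize $\tau>0$, it sets $z^{k+1}=z^k+\tau\tilde d^k$, where
\begin{equation}\label{eq:method}
\begin{aligned}
\tilde d^k_\beta&=-\nabla_\beta f(X^k,Y^k,\beta^k)\,\nabla g\big(\varPsi(X^k,\theta^k)\big),\\
\tilde d^k_\theta&=\gamma\,\nabla_\theta\varPsi(X^k,\theta^k)\big(f(X^k,Y^k,\beta^k)-\varPsi(X^k,\theta^k)\big).
\end{aligned}
\end{equation}
As in \cite{GL,SR}, the output is $z^S$, with $S$ uniformly distributed in $\{0,\dots,N-1\}$ and independent of the observations. We fix a number $\Delta_0\ge G(\beta^0)-G^{\min}+Q(z^0)$ and denote by $\Fc_k$ the $\sigma$-algebra generated by the first $k$ observations. A subscript $k$, as in $\rho_k$, indicates evaluation at $z^k$.

Conditioning on $X^k$ gives, as in \cite[Lem.~4.3]{SR},
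\begin{gather}
\Eb[\tilde d^k\mid\Fc_k]=\Gamma(z^k),\qquad\Gamma_\beta\triangleq-J^*\nabla g(\varPsi),\quad\Gamma_\theta\triangleq-\gamma P^*r,\notag\\
\Eb\big[\|\tilde d^k_\beta\|^2\mid\Fc_k\big]\le L_g^2\overline L_f^2,\qquad
\Eb\big[\|\tilde d^k_\theta\|^2\mid\Fc_k\big]\le\gamma^2L_\varPsi^2(\sigma_f^2+\rho_k^2).\label{eq:moments}
\end{gather}

Three constants can be eliminated by a change of units. With $\ell=1/(\overline L_f\sqrt{2M})$, replace
\[
f\ \text{ by }\ \frac{f}{\overline L_f},\qquad
\varPsi(x,\theta)\ \text{ by }\ \frac{\varPsi(x,\theta/\ell)}{\overline L_f},\qquad
g(u)\ \text{ by }\ \frac{g(\overline L_fu)}{\overline L_f^2L_{\nabla g}}.
\]
This multiplies $G$ and $Q$ by constants. Substitution into \eqref{eq:method} shows that $(\beta^k,\ell\theta^k)$ are the iterates for the new problem, with the stepsize $\tau\overline L_f^2L_{\nabla g}$ and the gain $\gamma/\gamma_*$. The transformation is invertible. Therefore, except in Section~\ref{s:nonlinear}, we assume without loss of generality that
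\begin{equation}\label{eq:norm}
\overline L_f=L_{\nabla g}=1,\qquad M=\tfrac12,\qquad\gamma_*=1,\qquad\gamma=1+\delta.
\end{equation}
The self-adjoint operator $A(\theta)\triangleq P(\theta)P(\theta)^*-I$ is bounded and Lipschitz continuous in $\theta$, and \ref{A4} takes the form
\begin{equation}\label{eq:PL}
\big\langle\varPsi(\theta)-F(\beta),\,A(\theta)\big(\varPsi(\theta)-F(\beta)\big)\big\rangle\ge0\qquad\text{for all }\beta,\theta.
\end{equation}
The operator $A(\theta)$ itself need not be positive semidefinite.

\section{Convergence Rate Analysis}

We use the measure of non-optimality and the Lyapunov function of \cite{SR}, with unit weights:
\[
V(z)\triangleq Q(z)+\|\nabla G(\beta)\|^2,\qquad W(z)\triangleq G(\beta)+Q(z).
\]
We also use the error that the model makes in the objective value,
\[
B(z)\triangleq\Eb\big\{g(\varPsi(X,\theta))\big\}-G(\beta),\qquad|B(z)|\le L_g\rho.
\]
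Throughout, $\delta\in[-1/2,1]$ and $N\tau\ge1$. The rates are expressed by means of
\begin{equation}\label{eq:R}
\varepsilon\triangleq\tau+\frac1{N\tau},\qquad R(\delta,\varepsilon)\triangleq\delta_-+\frac{\varepsilon}{\delta_++\sqrt\varepsilon}.
\end{equation}
The symbols $C$ and $c$ denote positive constants that may change from line to line. They depend only on $\Delta_0$ and the constants in \ref{A1}--\ref{A4}, and not on $\delta$, $\tau$, $N$, or the dimensions.

\subsection{Descent rate estimates}

At a point $z$ we define
\[
v\triangleq\Gamma_\beta,\qquad u\triangleq Jv,\qquad m\triangleq\nabla g(\varPsi)-\nabla g(F),\qquad a\triangleq A(\theta)r.
\]
Thus $u$ is the mean velocity of $F$, and $\|u\|\le\|v\|\le L_g$, $\|m\|\le\rho$. In view of \eqref{eq:PL}, all five terms of the \emph{dissipation}
\begin{equation}\label{eq:D}
D\triangleq\big(\|v\|^2-\|u\|^2\big)+\tfrac12\big(\rho^2-\|m\|^2\big)+\tfrac12\|u+m\|^2+\tfrac12\|u+r\|^2+\gamma\langle r,a\rangle
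\end{equation}
are nonnegative. We put $\Ec\triangleq D+|\delta|\rho^2$. The mean velocity of $r$ is $P\Gamma_\theta-u=-\gamma a-\delta r-(u+r)$, and so
\begin{equation}\label{eq:rdot}
\|u+r\|\le\sqrt{2\Ec},\qquad\|P\Gamma_\theta-u+\gamma a\|\le3\sqrt{\Ec}.
\end{equation}

\begin{lemma}\label{l:descent}
Under Assumptions \textup{\ref{A1}--\ref{A4}}, at every point $z$,
\begin{gather}
\langle\nabla W,\Gamma\rangle=-D-\delta\rho^2,\qquad\|\nabla G\|^2\le2D,\label{eq:W}\\
\langle\nabla Q,\Gamma\rangle\le-\gamma\rho^2+L_g\rho,\label{eq:Qdot}\\
\langle\nabla B,\Gamma\rangle\le-\tfrac12\rho^2+D+3L_g\sqrt{\Ec}+2L_g\|a\|,\label{eq:B}\\
\rho^2\le8D\quad\text{whenever }\rho\ge2L_g.\label{eq:large}
\end{gather}
\end{lemma}
\begin{proof}
We have $\nabla G=-v-J^*m$ and $\|P^*r\|^2=\rho^2+\langle r,a\rangle$. Hence
\[
\langle\nabla G,v\rangle=-\|v\|^2-\langle m,u\rangle,\qquad
\langle\nabla Q,\Gamma\rangle=-\langle r,u\rangle-\gamma\rho^2-\gamma\langle r,a\rangle.
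\]
The second equation implies \eqref{eq:Qdot}. Adding the two equations and expanding the squares in \eqref{eq:D}, we obtain the identity in \eqref{eq:W}. Next,
\[
\|\nabla G\|^2\le\|v\|^2+2\langle u,m\rangle+\|m\|^2=\|v\|^2-\|u\|^2+\|u+m\|^2\le2D.
\]
For the function $B$, the chain rule gives
\[
\langle\nabla B,\Gamma\rangle=\big\langle\nabla g(\varPsi),P\Gamma_\theta-u\big\rangle+\langle m,u\rangle.
\]
We bound the first term by \eqref{eq:rdot}. The second satisfies $\langle m,u\rangle\le\frac12\|u+m\|^2-\frac12\|m\|^2\le D-\frac12\rho^2$, which proves \eqref{eq:B}. Finally, $\rho\ge2L_g$ implies $\|u+r\|\ge\rho/2$, and \eqref{eq:large} follows.
\end{proof}

The identity \eqref{eq:W} is a small-gain calculation in the sense of \cite{Zames}. For $\delta=0$ it controls the gradient, but not the model error: $D$ vanishes on motions with $u=-r=-m$, in which the lag of the model drives the decision at exactly the speed that sustains the lag. Such a motion decreases $B$, and it cannot last long because $|B|\le L_g\rho$. Supplementing a degenerate dissipation with a second function is a classical device; see \cite{Villani}. Its price here is the term $\|a\|$ in \eqref{eq:B}.

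\subsection{Variance growth and localization}

The gradients of $G$ and $B$ are Lipschitz continuous. For $Q$ we use the expansion
\[
Q(z+h)=Q(z)+\langle r,\Delta r\rangle+\tfrac12\|\Delta r\|^2,
\]
where $\Delta r$ is the increment of $r$. By Lemma~\ref{l:basic}, $\|\Delta r\|\le C\|h\|$ and
\begin{equation}\label{eq:taylor}
\|\Delta r-Ph_\theta+Jh_\beta\|\le\tfrac12\overline L_{\nabla f}\|h_\beta\|^2+\tfrac12\overline L_{\nabla\varPsi}\|h_\theta\|^2.
\end{equation}
Together with \eqref{eq:moments}, this yields a constant $C_0\ge1$ such that for each $U\in\{Q,W,B\}$
\begin{equation}\label{eq:step}
\begin{gathered}
\Eb\big[U(z^{k+1})\mid\Fc_k\big]\le U(z^k)+\tau\big\langle\nabla U(z^k),\Gamma(z^k)\big\rangle+\tau\pi_k,\\
\pi_k\triangleq C_0\tau\big(1+\rho_k^2+\overline L_{\nabla\varPsi}\rho_k^3\big).
\end{gathered}
\end{equation}
Following \cite{SR}, we handle the cubic term by stopping, but we stop at a much higher level. Let $c_0=1/(32C_0)$, $\tau\le c_0$, and
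\[
T\triangleq\min\big\{k\ge0:\ \overline L_{\nabla\varPsi}\,\tau\rho_k>c_0\big\},\qquad\nu\triangleq\min(T,N).
\]
For a linear architecture, $T=\infty$. On the event $\{T>k\}$ we have
\begin{equation}\label{eq:pi}
\pi_k\le C_0\tau+\tfrac1{16}\rho_k^2\qquad\text{and}\qquad\pi_k\le C\tau+\tfrac12D_k.
\end{equation}
The second bound is immediate if $\rho_k\le2L_g$, and otherwise follows from the first one and \eqref{eq:large}. For a random sequence $\{\xi_k\}$ we write
\[
\Av(\xi)\triangleq\Eb\big[\xi_S\ind_{\{S<T\}}\big]=\frac1N\,\Eb\sum_{k<\nu}\xi_k.
\]

\begin{lemma}\label{l:sums}
Suppose Assumptions \textup{\ref{A1}--\ref{A4}} hold and $\tau\le c_0$. Then
\begin{gather}
\Av(\rho^2)\le C,\qquad\Eb[Q(z^\nu)]\le CN\tau,\label{eq:s1}\\
\frac{\Eb[W(z^\nu)]-G^{\min}}{N\tau}+\tfrac12\Av(D)+\delta\Av(\rho^2)\le C\varepsilon,\label{eq:s2}\\
\Av(\rho^2)\le C\Big(\Av(\Ec)+\sqrt{\Av(\Ec)+\varepsilon}+\Av(\|a\|)\Big).\label{eq:s3}
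\end{gather}
\end{lemma}
\begin{proof}
Since $\gamma\ge1/2$, relations \eqref{eq:Qdot}, \eqref{eq:step}, and \eqref{eq:pi} give
\[
\Eb\big[Q(z^{k+1})\mid\Fc_k\big]\le(1-\tau/2)\,Q(z^k)+C\tau\qquad\text{on }\{T>k\}.
\]
By induction, $\Eb[Q(z^k)\ind_{\{T>k\}}]\le C$. Summation over $k<\nu$ gives $\Eb[Q(z^\nu)]\le\Delta_0+CN\tau$. This proves \eqref{eq:s1}. All averages below are finite, because $\Ec+\|a\|\le C(1+\rho^2)$.

We multiply \eqref{eq:step} by the $\Fc_k$-measurable indicator of $\{T>k\}$, take expectations, and sum over $k<N$. By \eqref{eq:pi},
\[
\frac{\Eb[U(z^\nu)]-U(z^0)}{N\tau}\le\Av\big(\langle\nabla U,\Gamma\rangle\big)+\tfrac12\Av(D)+C\tau.
\]
For $U=W$, this and \eqref{eq:W} give \eqref{eq:s2}. For $U=B$, the bound $|B|\le L_g\rho$ and \eqref{eq:s1} show that the left-hand side is at least $-C/\sqrt{N\tau}\ge-C\sqrt\varepsilon$. Then \eqref{eq:s3} follows from \eqref{eq:B} and the inequality $\Av(\sqrt{\Ec})\le\sqrt{\Av(\Ec)}$.
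\end{proof}

\subsection{Rate of convergence near the critical gain}

It remains to estimate $a=A(\theta)r$. If $A(\theta)$ were positive semidefinite on an invariant subspace containing $r$, we would have $\|a\|^2\le C\langle r,a\rangle\le CD$. For a nonlinear model, \eqref{eq:PL} holds only on a curved set of residuals. The curvature contributes a term of order $\rho^2$, the same order as the left-hand side of \eqref{eq:s3}. The next lemma shows that along the trajectory the coefficient of this term can be made as small as we wish.

\begin{lemma}\label{l:key}
Suppose Assumptions \textup{\ref{A1}--\ref{A4}} hold and $\tau\le c_0$. Constants $h_0\in(0,1]$ and $C$ exist such that for every integer $n\ge2$ with $h\triangleq n\tau\le h_0$,
\begin{equation}\label{eq:key}
\Av(\|a\|)\le Ch\Av(\rho^2)+\frac{C}{h^2}\sqrt{\Av(\Ec)+\varepsilon}.
\end{equation}
\end{lemma}

We prove the lemma in the Appendix. Its idea is that, when $\Ec$ is small, $F$ has the velocity $-r$ and the acceleration $\gamma a$. Hence $\varPsi(\theta^k)-F(\beta^{k+n})$ is close to $(1+h)r_k-\frac12\gamma h^2a_k$, and this vector violates \eqref{eq:PL} unless $a_k$ is small.

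\begin{theorem}\label{t:upper}
Suppose Assumptions \textup{\ref{A1}--\ref{A4}} hold. Constants $\tau_0>0$ and $C$ exist such that for all $\delta\in[-1/2,1]$, $\tau\le\tau_0$, and $N\ge1/\tau$,
\begin{gather}
\Eb\big[Q(z^S)\ind_{\{S<T\}}\big]\le C\,R(\delta,\varepsilon),\label{eq:u1}\\
\Eb\big[\|\nabla G(\beta^S)\|^2\ind_{\{S<T\}}\big]+\frac{\Eb[G(\beta^\nu)]-G^{\min}}{N\tau}\le C\big(\delta_-^2+\varepsilon\big),\label{eq:u2}\\
\Pb[T\le N]\le C\,\overline L_{\nabla\varPsi}^2N\tau^3.\label{eq:u3}
\end{gather}
\end{theorem}
\begin{proof}
Let $x=\Av(\rho^2)$ and $\bar\varepsilon=\varepsilon+\delta_-x$. By \eqref{eq:s1}, $\bar\varepsilon\le C$. By \eqref{eq:s2} and $W\ge G^{\min}$, we have $\Av(\Ec)\le C\bar\varepsilon$. Substituting this and \eqref{eq:key} into \eqref{eq:s3}, we get
\[
x\le C_1hx+C_1h^{-2}\sqrt{\bar\varepsilon},
\]
with $C_1$ independent of $h$. Put $h_1=\min\big(h_0,1/(2C_1)\big)$, $\tau_0=\min(c_0,h_1/2)$, and $n=\lfloor h_1/\tau\rfloor$. Then $n\ge2$ and $h_1/2\le h\le h_1$, and thus $x^2\le C(\varepsilon+\delta_-x)$. It follows that
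\begin{equation}\label{eq:x}
x\le C\big(\delta_-+\sqrt\varepsilon\big).
\end{equation}
For $\delta\le0$ this is \eqref{eq:u1}. For $\delta>0$, inequality \eqref{eq:s2} also gives $\delta x\le C\varepsilon$, so that $(\delta+\sqrt\varepsilon)x\le C\varepsilon$, which is \eqref{eq:u1} again.

By \eqref{eq:x}, $\delta_-x\le C(\delta_-^2+\varepsilon)$. Hence \eqref{eq:u2} follows from \eqref{eq:s2}, $\|\nabla G\|^2\le2D$, and $G\le W$. Finally, on $\{T\le N\}$ we have $2\overline L_{\nabla\varPsi}^2\tau^2Q(z^\nu)>c_0^2$, and \eqref{eq:u3} results from \eqref{eq:s1} and the Markov inequality.
\end{proof}

For $\tau=\alpha/\sqrt N$, both $\varepsilon$ and $N\tau^3$ are proportional to $1/\sqrt N$. Since $\|\nabla G\|\le L_g$, the indicators can be removed from all bounded quantities.

\begin{corollary}\label{c:upper}
Suppose Assumptions \textup{\ref{A1}--\ref{A4}} hold, $\tau=\alpha/\sqrt N$, and $N\ge\max(\alpha^2/\tau_0^2,1/\alpha^2)$. Then for all $\delta\in[-1/2,1]$, with a constant $C$ that also depends on $\alpha$,
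\begin{gather*}
\Eb\big[\min\big(Q(z^S),1\big)\big]\le C\Big(\delta_-+\frac1{N^{1/4}+\delta_+\sqrt N}\Big),\\
\Eb\big[\|\nabla G(\beta^S)\|^2\big]\le C\Big(\delta_-^2+\frac1{\sqrt N}\Big).
\end{gather*}
For a linear architecture, the first bound holds for $\Eb[Q(z^S)]$.
\end{corollary}

\subsection{Lower bounds for linear architecture}

The examples of this section have a constant context and the model $\varPsi(\theta)=\theta$, for which \ref{A4} holds with $M=1/2$. They satisfy \ref{A1}--\ref{A4} with \eqref{eq:norm} and
\begin{equation}\label{eq:class}
L_g=5,\qquad\overline L_{\nabla f}=\sigma_f=L_\varPsi=1,\qquad\overline L_{\nabla\varPsi}=0,
\end{equation}
and $\Delta_0$ is an absolute constant. Accordingly, $c$ and $C$ are absolute constants here. We identify $\Rb^2$ with $\Cb$, and denote by $H_p$ the Huber function with the slope $p\ge0$: $H_p(u)=u^2/2$ for $|u|\le p$, and $H_p(u)=p|u|-p^2/2$ otherwise.

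The first example has no noise, and its trajectory is known in closed form.

\begin{theorem}\label{t:orbit}
Let $\delta\in[-1/2,1]$, $\tau\le1/2$, and $t\triangleq N\tau\ge1$. A problem of the class \eqref{eq:class}, with convex $g$ and $G$, and a starting point exist such that
\[
Q(z^k)\ge c\,R(\delta,1/t),\qquad\|\nabla G(\beta^k)\|^2\ge c\,\big(\delta_-^2+1/t\big),\qquad k=0,\dots,N.
\]
If $\delta_-\ge t^{-1/2}$, then also $G(\beta^{k+1})\ge G(\beta^k)+\tau\delta_-^2/64$ for all $k\ge0$.
\end{theorem}
\begin{proof}
Define positive numbers $\eta$, $s$, $b$, and $\omega$ by
\[
\eta^2=\frac{|\delta|+t^{-1/2}}{32},\qquad s^2=\frac{R(\delta,1/t)}{32},\qquad b^2=1-3\eta^2,\qquad\omega=\tau s.
\]
Then $s\le\eta\le1/4$. Let
\[
w=\frac{\gamma\tau}{\e^{\I\omega}-1+\gamma\tau},\qquad
y=-\im w=\frac{\gamma\tau\sin\omega}{\gamma^2\tau^2+2(1-\gamma\tau)(1-\cos\omega)},\qquad
p=\frac{b^2y-s}{b\eta}.
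\]
As $\gamma\tau\le1$ and $1/2\le\gamma\le2$, we have $|w|\le1$ and $(1-5s^2)s/\gamma\le y\le s/\gamma$. Therefore $s/3\le y\le1/2$, and
\begin{equation}\label{eq:p}
b\eta p=-\frac s\gamma\big(\delta+\vartheta\eta^2\big)\quad\text{for some }\vartheta\in[0,8].
\end{equation}
In particular, $|p|\le4$. For $\beta\in\Rb^2$ and $u\in\Cb\times\Rb\times\Rb$ we set
\[
f(\beta)=\big(\e^{\I(b\beta_1+\eta\beta_2)},\ \beta_2/2,\ \eta\beta_1\big),\qquad
g(u)=H_1(|u_1|)+H_1(u_2)+H_{|p|}(u_3).
\]
The objective $G(\beta)=\frac12+H_1(\beta_2/2)+H_{|p|}(\eta\beta_1)$ is convex, with $G^{\min}=\frac12$. The matrix
\[
I-\nabla f\,\nabla f^\top=\begin{bmatrix}2\eta^2&-b\eta\\-b\eta&\frac34-\eta^2\end{bmatrix}
\]
has a positive diagonal and the determinant $\eta^2/2+\eta^4$, so $\|\nabla f\|\le1$. The Lipschitz constant of $\nabla f$ is at most $b^2+\eta^2\le1$. The gradient of $g$ is $1$-Lipschitz and is bounded by $\sqrt{2+p^2}\le5$.

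We claim that the method generates the sequence
\begin{equation}\label{eq:orbit}
\beta^k=\Big(\beta_1^0+\frac{k\omega}{b},\ 4\eta y\Big),\qquad
\theta^k=\Big(w\e^{\I\varphi_k},\ 2\eta y,\ \eta\beta_1^k-\frac{\eta s}{b\gamma}\Big),
\end{equation}
where $\varphi_k=b\beta_1^k+\eta\beta_2^k$. We choose $\beta_1^0$ so that $\theta_3^0=p$ if $p\ge0$, and $\theta_3^N=p$ if $p<0$. Since $\theta_3^k$ increases, in both cases $\nabla g(\theta^k)=(w\e^{\I\varphi_k},2\eta y,p)$ for $k\le N$. If $p\ge0$, this holds for all $k$. Using $\langle\I\e^{\I\varphi_k},w\e^{\I\varphi_k}\rangle=-y$, we find
\[
\tilde d^k_\beta=(by-\eta p,\ \eta y-\eta y)=(s/b,\ 0),\qquad
\tilde d^k_\theta=\big(\gamma(1-w)\e^{\I\varphi_k},\ 0,\ \eta s/b\big).
\]
As $w+\gamma\tau(1-w)=w\e^{\I\omega}$, the claim follows.

Next, we bound $\Delta_0$. We have $Q(z^0)\le C$, and $G(\beta^0)\le C$ if $p\ge0$. If $p<0$, then \eqref{eq:p} gives $\delta+8\eta^2>0$, which implies $\delta_-\le t^{-1/2}$. Consequently,
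\[
s^2\le\frac{C}{t(\delta_++t^{-1/2})},\qquad\delta+8\eta^2\le2\big(\delta_++t^{-1/2}\big).
\]
Since $|\eta\beta_1^0|\le C+t\eta s/b$, relation \eqref{eq:p} yields $G(\beta^0)\le C+Cts^2(\delta+8\eta^2)\le C$.

Along \eqref{eq:orbit}, $Q\ge y^2/2\ge s^2/18$ and $\|\nabla G\|\ge\partial G/\partial\beta_2=\eta y\ge\eta s/3$. The two lower bounds follow, because $(|\delta|+t^{-1/2})R(\delta,1/t)\ge\delta_-^2+1/t$.

Finally, let $\delta_-\ge t^{-1/2}$. Then $8\eta^2\le\delta_-/2$ and $b\eta p\ge s\delta_-/2$. As $\eta\beta_1^k\ge p>0$, every iteration increases $G$ by $p\eta\omega/b\ge\tau s^2\delta_-/2\ge\tau\delta_-^2/64$.
\end{proof}

\begin{remark}
The rate of ascent in Theorem~\ref{t:orbit} matches \eqref{eq:u2}. The theorem also shows that every gain $\gamma<\gamma_*$ may fail: for $\gamma<\gamma_*/2$, we rescale the example to a smaller value of $M$, which preserves \textup{\ref{A4}}. Thus $\gamma\ge\gamma_*$ is the weakest convergence condition expressible by $M$, $\overline L_f$, and $L_{\nabla g}$, although a particular problem may tolerate a smaller gain. Mini-batches do not help, because the example has no noise.
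\end{remark}

The problem in Theorem~\ref{t:orbit} depends on $\delta$, $\tau$, and $N$, and it leaves open whether longer steps could improve the critical rate. In the presence of noise, a single problem exhibits the whole transition. Let $Y$ be uniformly distributed on the unit circle, and let
\begin{equation}\label{eq:circle}
f(Y,\beta)=\e^{\I\beta}-Y,\quad\beta\in\Rb,\qquad g(u)=H_2(|u|),\qquad\varPsi(\theta)=\theta\in\Cb.
\end{equation}

\begin{theorem}\label{t:circle}
Constants $c>0$ and $\tau_1>0$ exist such that in problem \eqref{eq:circle}, for all $\delta\in[-1/2,1]$, $\tau\le\tau_1$, $N\ge\tau^{-7/4}$, and every starting point with $|\theta^0|\le2$,
\[
\Eb[Q(z^S)]\ge c\,R(\delta,\tau).
\]
\end{theorem}
\begin{proof}
For $\tau\le1/2$, the point $\theta^{k+1}$ is a convex combination of $\theta^k$ and $f(Y^k,\beta^k)$. Hence $|\theta^k|\le2$ and $\nabla g(\theta^k)=\theta^k$. Write
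\[
w_k=\e^{-\I\beta^k}\theta^k=1-x_k+\I y_k,\qquad Z_k=\e^{-\I\beta^k}Y^k.
\]
Then $Q(z^k)=(x_k^2+y_k^2)/2$, and $Z_k$ is uniform on the circle and independent of $\Fc_k$. The method reads $\beta^{k+1}=\beta^k-\tau y_k$ and $w_{k+1}=\e^{\I\tau y_k}\big(w_k+\gamma\tau(1-w_k-Z_k)\big)$. Therefore, with absolute constants in the remainders,
\begin{align}
x_{k+1}&=(1-\gamma\tau)x_k+\tau y_k^2+\gamma\tau\re Z_k+\mathcal{O}(\tau^2),\label{eq:xk}\\
y_{k+1}&=y_k-\tau(\delta+x_k)y_k-\gamma\tau\im Z_k+\mathcal{O}(\tau^2).\label{eq:yk}
\end{align}
Let $\mu=\Eb[y_S^2]$. We solve the linear recursion \eqref{eq:xk} and average over $k$. The accumulated noise has variance at most $\tau$, and $1/(N\tau)\le\sqrt\tau$. Thus
\begin{equation}\label{eq:xS}
\Eb|x_S|\le2\mu+C\sqrt\tau.
\end{equation}

For $\lambda\in(0,5]$, put $\kappa=\gamma^2\tau/(2\lambda)\ge\tau/40$, $\psi(y)=\ln(y^2+\kappa)$, and $q=y^2/(y^2+\kappa)$. Then
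\begin{gather*}
y\psi'=2q,\qquad\psi''=\frac2\kappa(1-q)(1-2q),\\
|\psi'|\le\kappa^{-1/2},\qquad(y^2+\kappa)|\psi''|\le2,\qquad|\psi'''|\le C\kappa^{-3/2}.
\end{gather*}
By \eqref{eq:yk}, $|y_{k+1}-y_k|\le C\tau$ and $\Eb[(y_{k+1}-y_k)^2\mid\Fc_k]=\gamma^2\tau^2/2+\mathcal{O}(\tau^2y_k^2+\tau^3)$. Taylor's formula gives, uniformly in $\lambda$,
\[
\frac1\tau\,\Eb\big[\psi(y_{k+1})-\psi(y_k)\mid\Fc_k\big]=-2(\delta+x_k)q_k+\lambda(1-q_k)(1-2q_k)+\mathcal{O}(\sqrt\tau).
\]
After taking expectations and averaging over $k<N$, the left-hand side telescopes and is at most $\ln(1+4/\kappa)/(N\tau)\le C\sqrt\tau$. In view of \eqref{eq:xS}, a constant $C_2\ge1$ exists such that for all $\lambda\in(0,5]$
\begin{equation}\label{eq:test}
\Eb\big[-2\delta q_S+\lambda(1-q_S)(1-2q_S)\big]\le4\mu+C_2\sqrt\tau.
\end{equation}

First, take $\lambda=4\delta_++2C_2\sqrt\tau$, which is at most $5$ for small $\tau$. The left-hand side of \eqref{eq:test} is at least $-2\delta_++\lambda-3\lambda\mu/\kappa$. Hence $\lambda/2\le(4+3\lambda/\kappa)\mu$. Since $\lambda/\kappa=2\lambda^2/(\gamma^2\tau)\ge2$, we obtain
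\begin{equation}\label{eq:mu}
\mu\ge\frac{\kappa}{10}\ge\frac{c\,\tau}{\delta_++\sqrt\tau}.
\end{equation}
Second, if $\delta<0$, take $\lambda=\delta_-$. The expression in brackets in \eqref{eq:test} equals $\delta_-(1-q_S+2q_S^2)\ge7\delta_-/8$. With \eqref{eq:mu}, this gives $\delta_-\le C\mu$. It remains to note that $\Eb[Q(z^S)]\ge\mu/2$.
\end{proof}

Equations \eqref{eq:xk}--\eqref{eq:yk} describe a noisy pitchfork bifurcation of the \emph{velocity} $-y_k$ of the decision. At $\delta=0$ the effective restoring force is cubic. The resulting scale $\tau^{1/4}$ is familiar from the stochastic gradient method at a quartic minimum \cite{CMM,ZMM}. Here it is created by the interaction of the two updates, although $Q(\beta,\cdot)$ is a strongly convex quadratic.

\begin{corollary}\label{c:sharp}
Let the suprema be taken over the problems of the class \eqref{eq:class} and their starting points, with $\Delta_0$ a sufficiently large absolute constant. Uniformly in $\delta\in[-1/2,1]$, $\tau\le\min(\tau_0,\tau_1)$, and $N\ge1/\tau$,
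\[
\sup\Eb[V(z^S)]\asymp\sup\Eb[Q(z^S)]\asymp R\Big(\delta,\ \tau+\frac1{N\tau}\Big).
\]
For $\tau=\alpha/\sqrt N$, both relations \eqref{eq:law} hold, with constants depending on $\alpha$.
\end{corollary}
\begin{proof}
The upper bounds follow from Theorem~\ref{t:upper}, because $T=\infty$ and $\delta_-^2+\varepsilon\le CR(\delta,\varepsilon)$. The function $R(\delta,\cdot)$ is increasing, and $R(\delta,2\varepsilon)\le2R(\delta,\varepsilon)$. Hence the lower bound for $Q$ follows from Theorem~\ref{t:orbit} if $N\le\tau^{-2}$, and from Theorem~\ref{t:circle} otherwise. The lower bound for the gradient in \eqref{eq:law} is Theorem~\ref{t:orbit} with $t=\alpha\sqrt N$.
\end{proof}

Since $\varepsilon\ge2/\sqrt N$, no stepsize in this range improves the order $N^{-1/4}$ at the critical gain.

\subsection{Lower bound for nonlinear architecture}\label{s:nonlinear}

Both Corollary~\ref{c:upper} and the analysis of \cite{SR} bound the untruncated model error only for linear architectures. We show that this restriction reflects a property of the method, at every gain. As in the divergence of the Euler scheme established in \cite{HJK}, a rare event starts an explosive growth. The mechanism is different, because our directions grow only linearly in $\theta$. We no longer impose \eqref{eq:norm}.

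\begin{theorem}\label{t:blow}
For all $\gamma>0$ and $\alpha>0$, a problem satisfying \textup{\ref{A1}--\ref{A4}} and \eqref{eq:old}, and a starting point with $V(z^0)=0$, exist such that the method with $\tau=\alpha/\sqrt N$ has
\[
\Eb[Q(z^S)]\ge\exp\big(\gamma\alpha\sqrt N\big)\qquad\text{for infinitely many }N.
\]
\end{theorem}
\begin{proof}
For integers $N_j\ge2^j$, $j\ge1$, define $\eta_j=\gamma\alpha/\sqrt{N_j}$ and the points
\[
o_{j,k}=\frac3{\eta_j}(1+\eta_j)^k,\qquad k=0,\dots,N_j.
\]
We let $N_j$ grow so fast that $\eta_j\le1$ and $o_{j+1,0}\ge o_{j,N_j}+3$. Then these points are at distance at least $3$ from each other and from $0$.

Let $\chi$ be a smooth function equal to $\pi$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$. Define $\Phi:\Cb\to\Cb$ by $\Phi(\theta)=o+\e^{\I\chi(|\theta-o|)}(\theta-o)$ in the unit disc about each point $o=o_{j,k}$, and by $\Phi(\theta)=\theta$ elsewhere. This is a diffeomorphism, whose inverse is obtained by changing the sign of $\chi$. Both mappings have bounded first and second derivatives. Hence $\varPsi(\theta)=\re\Phi(\theta)$ satisfies \ref{A3}, and $\|\nabla\varPsi\|$ is bounded away from zero.

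Let $\sigma=\min\big(1,1/(8\gamma\alpha)\big)$. Let $Y$ take each of the values $\pm3/\eta_j^2$ with probability $p_j=\sigma^22^{-j}\eta_j^4/18$, and the value $0$ otherwise. Then $\Eb[Y]=0$ and $\Eb[Y^2]=\sigma^2$. We take a constant context, $f=Y$, $g=0$, and $\theta^0=0$. As $F=0$, we have $Q=\varPsi^2/2$, and \ref{A4} holds. Condition \eqref{eq:old} holds because $L_{\nabla g}>0$ may be chosen arbitrarily small.

Fix $N=N_j$ and omit the index $j$. With probability $p$ we observe $Y^0=3/\eta^2$, and then $\theta^1=o_0$. If $\theta^k=o_{k-1}+\zeta_k$ with real $|\zeta_k|\le\frac12$, then $\varPsi(\theta^k)=o_{k-1}-\zeta_k$ and $\nabla\varPsi(\theta^k)=-1$. Consequently,
\[
\theta^{k+1}=o_k+\zeta_{k+1},\qquad\zeta_{k+1}=(1-\eta)\zeta_k-\eta Y^k.
\]
Summation by parts shows that the solution of this recursion with $\zeta_1=0$ satisfies
\[
\max_{k\le N}|\zeta_k|\le2\max_{l<N}\big|\eta(Y^1+\dots+Y^l)\big|.
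\]
By Kolmogorov's inequality, the right-hand side exceeds $\frac12$ with probability at most $16N\eta^2\sigma^2\le\frac14$, independently of $Y^0$. Thus $\varPsi(\theta^{N-1})\ge2(1+\eta)^{N-2}$ with probability at least $3p/4$. Since $p\ge\sigma^2(\gamma\alpha)^4/(18N^3)$,
\[
\Eb[Q(z^S)]\ge\frac pN(1+\eta)^{2N-4}=\exp\big((2\gamma\alpha-o(1))\sqrt N\big)\qquad\text{as }j\to\infty.\qedhere
\]
\end{proof}

\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{l:key}]
All constants in this proof are independent of $n$ and of $h=n\tau\le1$.

\emph{Step 1: Decomposition of the increments.} For $j<\nu$ we write
\begin{equation}\label{eq:incr}
\begin{aligned}
F_{j+1}-F_j&=-\tau r_j+\tau b_j^1+\xi_j^1,\\
r_{j+1}-r_j&=-\gamma\tau a_j+\tau b_j^2+\xi_j^2,\\
\theta^{j+1}-\theta^j&=-\gamma\tau P_j^*r_j+\xi_j^3.
\end{aligned}
\end{equation}
In each line, $\xi_j^i$ is the left-hand side minus its conditional expectation given $\Fc_j$; this defines $b_j^1$ and $b_j^2$. By \eqref{eq:moments} and the Lipschitz continuity of $F$ and $\varPsi$,
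\[
\Eb\big[\|\xi_j^i\|^2\mid\Fc_j\big]\le C\tau^2(1+\rho_j^2).
\]
By \eqref{eq:taylor} and \eqref{eq:moments}, the conditional means of the first two increments differ from $\tau u$ and $\tau(P\Gamma_\theta-u)$, evaluated at $z^j$, by at most $C\tau^2(1+\overline L_{\nabla\varPsi}\rho_j^2)$. If $\rho_j\le2L_g$, this is at most $C\tau^2$. Otherwise, $j<T$ and \eqref{eq:large} give $\overline L_{\nabla\varPsi}\tau\rho_j^2\le c_0\rho_j\le C\sqrt{D_j}$. In view of \eqref{eq:rdot}, in both cases
\[
\|b_j^1\|+\|b_j^2\|\le C\big(\sqrt{\Ec_j}+\tau\big).
\]

Put $s_j=\sqrt{\Ec_j}$ for $j<\nu$, and $s_j=0$, $\xi_j^i=0$ for $j\ge\nu$. The sequences $\{\xi_j^i\}$ are martingale differences, because $\{j<\nu\}\in\Fc_j$. We collect the errors over $n$ consecutive iterations in the quantity
\[
e_k\triangleq\tau+s_k+\tau\sum_{j=k}^{k+n-1}s_j+\sum_{i=1}^3\ \max_{1\le l\le n}\Big\|\sum_{j=k}^{k+l-1}\xi_j^i\Big\|.
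\]
Every index $j$ occurs in at most $n$ of these windows. The Cauchy--Schwarz inequality, Doob's maximal inequality, and \eqref{eq:s1} yield
\begin{equation}\label{eq:e}
\frac1N\sum_{k<N}\Eb[e_k^2]\le C\Big(\tau^2+(1+h^2)\Av(\Ec)+n\tau^2\big(1+\Av(\rho^2)\big)\Big)\le C\big(\Av(\Ec)+\tau\big).
\end{equation}

\emph{Step 2: Variation within a window.} We now argue pathwise. Fix $k$ with $k+n\le\nu$ and $\rho_k\le2L_g$, and write $r$, $\rho$, $a$, $A$, $e$ for the values at $k$. Summing \eqref{eq:incr}, we obtain for $0\le l\le n$
\begin{gather}
\Big\|r_{k+l}-r+\gamma\tau\sum_{j=0}^{l-1}a_{k+j}\Big\|\le Ce,\qquad
\Big\|F_{k+n}-F_k+\tau\sum_{j=0}^{n-1}r_{k+j}\Big\|\le Ce,\label{eq:win}\\
\|\theta^{k+l}-\theta^k\|\le Ch\hat\rho+e,\qquad\text{where }\ \hat\rho\triangleq\max_{0\le j\le n}\rho_{k+j}.\notag
\end{gather}
Since $\|a_j\|\le C\rho_j$, the first inequality gives $\hat\rho\le\rho+Ch\hat\rho+Ce$. For a sufficiently small $h_0$ it follows that $\hat\rho\le C(\rho+e)$, and then $\|\theta^{k+l}-\theta^k\|\le C(h\rho+e)$.

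Let $\hat a\triangleq\max_{0\le l\le n}\|a_{k+l}-a\|$. From the identity
\[
a_{k+l}-a=A(\theta^{k+l})(r_{k+l}-r)+\big(A(\theta^{k+l})-A\big)r
\]
and \eqref{eq:win} we get $\hat a\le C(h\|a\|+h\hat a+e)+C(h\rho+e)\rho$. Decreasing $h_0$ if necessary, and using $\rho\le2L_g$, we conclude that
\begin{equation}\label{eq:ahat}
\hat a\le C\big(h\|a\|+h\rho^2+e\big).
\end{equation}

\emph{Step 3: The {\L}ojasiewicz condition at $(\beta^{k+n},\theta^k)$.} Substituting the first inequality of \eqref{eq:win} into the second, we find
\[
\tilde r\triangleq\varPsi(\theta^k)-F(\beta^{k+n})=(1+h)r-\kappa a+\zeta,\qquad
\kappa=\tfrac12\gamma\tau^2n(n-1)\in\big[h^2/8,\,h^2\big],
\]
with $\|\zeta\|\le C(h^2\hat a+e)$. By \eqref{eq:ahat},
\[
\|\zeta\|\le C\big(h^3\|a\|+w\big),\qquad w\triangleq h^3\rho^2+e.
\]
Condition \eqref{eq:PL} applies to $\tilde r$ with the operator $A=A(\theta^k)$. Since $Ar=a$,
\begin{multline*}
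0\le\langle\tilde r,A\tilde r\rangle\le(1+h)^2\langle r,a\rangle-2(1+h)\kappa\|a\|^2\\
+2(1+h)\|a\|\,\|\zeta\|+C\big(\kappa^2\|a\|^2+\|\zeta\|^2\big).
\end{multline*}
Moreover, $\langle r,a\rangle\le2D_k\le2w^2$ by \eqref{eq:D}. Therefore
\[
\tfrac14h^2\|a\|^2\le C\big(h^3\|a\|^2+w\|a\|+w^2\big).
\]
After one more reduction of $h_0$, the first term on the right is absorbed by the left-hand side. The remaining quadratic inequality implies $\|a\|\le Cw/h^2$, that is,
\begin{equation}\label{eq:ak}
\|a_k\|\le Ch\rho_k^2+Ce_k/h^2.
\end{equation}

\emph{Step 4: Averaging.} Inequality \eqref{eq:ak} also holds for every $k<\nu$ with $\rho_k>2L_g$, because then $\|a_k\|\le C\rho_k\le Ce_k$ by \eqref{eq:large}. The remaining indices $k<\nu$ satisfy $k>\nu-n$ and $\rho_k\le2L_g$. There are at most $n$ of them, and $\|a_k\|\le C$ for each. Their contribution to $\Av(\|a\|)$ is at most $Cn/N\le C/(N\tau)\le C\sqrt\varepsilon$. Averaging \eqref{eq:ak} over the other indices, and applying the Cauchy--Schwarz inequality and \eqref{eq:e}, we obtain \eqref{eq:key}.
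\end{proof}

\end{document}
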